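\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{\LARGE \bf The Algebraic Degree of Optimal Eco-driving\\ Through Multiple Signalized Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows how far analytical solutions of the time and energy optimal eco-driving problem can be extended from one signalized intersection to $N$. Among instances whose optimal control stays strictly within the acceleration limits, we determine the largest algebraic degree of the parameters of that control. It equals $\delta_N=4,16,64,248,960,\ldots$, an exponentially growing sequence obtained by counting closed walks on the hexagonal lattice. For every $N\geq2$, the bound is attained with full symmetric Galois group by almost all rational instances in an open family of corridors with identical synchronized lights. Hence no formula in radicals exists for two or more intersections. Moreover, the $N$-intersection optimum cannot in general be computed exactly from radicals and finitely many exact solutions of shorter corridors with inactive acceleration limits. The results concern exact solutions and do not limit numerical approximation.
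\end{abstract}

\section{Introduction}

Stopping at red lights costs urban vehicles both time and energy. A connected and automated vehicle that receives signal timing in advance can avoid many of these stops by adjusting its speed. The resulting optimal control problem is known as Economical Arrival and Departure (ECO-AND). It is usually solved numerically, for example by model predictive control \cite{asadi}, dynamic programming \cite{sun} or sequential convex optimization \cite{huang}. Since the computation has to run on board, explicit formulas are attractive.

For a single intersection, such formulas are available. An analytical solution is derived by Meng and Cassandras in \cite{single,tase}, and conditions that identify the active constraints are given in \cite{mahbub}. Most recently, it is shown in \cite{tbm} that, for a fixed arrival time, all switching instants follow from at most one quadratic equation. For multiple intersections, Meng and Cassandras \cite{source,tcns} show that the optimal acceleration is piecewise linear and reduce the problem to a finite dimensional one. In \cite{source} this reduction is presented as the route to a real-time analytical solution, and a simulation shows that treating two intersections jointly is better than treating them one at a time. Two questions remain. Can the parameters of the optimal profile be written down, as they can for one intersection? If not, can they at least be assembled from exact solutions for shorter corridors?

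Questions of this kind are answered by the algebraic degree and the Galois group of the optimizer. This method is due to Bajaj \cite{bajaj}. It is applied to weighted shortest paths in \cite{wrp}, and the algebraic degree of semidefinite programming is found in \cite{nrs}. The closest work that we know on trajectories with a speed bound is \cite{poo}, where optimal monotone spline interpolation with two or three knots is reduced to polynomial equations. We are not aware of an earlier degree bound or impossibility result for ECO-AND with multiple intersections.

This paper answers both questions in the negative. We define an explicit sequence $\delta_N\geq(15/4)^N$ and prove that it bounds the degree whenever the acceleration limits are inactive, with the speed limits allowed to be active (Theorem~\ref{T1}). We then construct corridors on which the optimal initial acceleration has degree exactly $\delta_N$ and Galois group $S_{\delta_N}$, for every $N\geq2$ (Theorem~\ref{T2}). Because the bounds match, each additional intersection produces a problem that cannot be reduced exactly to shorter ones with inactive acceleration limits (Theorem~\ref{T3}).

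\section{Problem Formulation}

We use the model of \cite{source}. The vehicle obeys
\begin{equation}
\dot x=v,\quad \dot v=u,\quad x(t_0)=0,\quad v(t_0)=v_0. \label{dyn}
\end{equation}
Intersection $i$ is located at $L_i=l_1+\cdots+l_i$. Its light has period $T_i$ and green fraction $D_i$, and it is crossed at time $t_i$. We assume $0<v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$, and write $\rho>0$ for the ratio of the time weight to the energy weight.

\begin{problem}\label{P1} ECO-AND Problem
\begin{equation*}
\min_{u}\ \rho\,(t_N-t_0)+\int_{t_0}^{t_N}u^2(t)\,dt
\end{equation*}
subject to (\ref{dyn}) and
\begin{align*}
&v_{\min}\leq v(t)\leq v_{\max},\qquad u_{\min}\leq u(t)\leq u_{\max},\\
&x(t_i)=L_i,\qquad k_iT_i\leq t_i\leq k_iT_i+D_iT_i
\end{align*}
for $i=1,\ldots,N$ and some non-negative integers $k_i$.
\end{problem}

A control is \emph{unsaturated} if its values lie in a compact subset of $(u_{\min},u_{\max})$. The \emph{parameters} of a piecewise linear control are the coefficients of its pieces and its breakpoints, including $t_N$. Let $K$ be the field generated over $\mathbb Q$ by the data of the instance. The \emph{degree} and the \emph{Galois group} of a number are those of its minimal polynomial over $K$. Throughout, $\Delta=v_{\max}-v_{\min}$ and $\omega$ is a primitive cube root of unity.

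Our answer involves the classical generating function of closed walks on the hexagonal lattice,
\begin{align*}
W(y)&=\sum_{n\geq0}\ \sum_{i+j+k=n}\Big(\frac{n!}{i!\,j!\,k!}\Big)^2y^{2n}\\
&=1+3y^2+15y^4+93y^6+\cdots.
\end{align*}
The walks that end at their first return are counted by $R=1-1/W=3y^2+6y^4+30y^6+\cdots$. Define
\begin{gather}
Q=\frac{R(3-2R)}{18-12R-2R^2}, \label{Q}\\
\sum_{m\geq0}r_my^m=\frac1{1-4y+4yQ},\qquad \delta_N=4r_{N-1}. \label{r}
\end{gather}

\section{Main Results}

We first describe the equations satisfied by an optimal control. We then count their complex solutions.

\subsection{Optimality Conditions}

A \emph{leg} is a piece of trajectory with duration $h$ and length $\ell$. Its entry speed and acceleration are denoted by $(v',a')$, and its exit speed and acceleration by $(v,a)$. The two shapes in the next lemma are known \cite{source,poo}. We include the proof for completeness.

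\begin{lemma}\label{L1}
Fix $h$, $\ell\in(hv_{\min},hv_{\max})$ and $v',v\in[v_{\min},v_{\max}]$. Among Lipschitz speed profiles with these data that obey the speed limits, $E=\int u^2dt$ has a unique minimizer. It has one of two forms.

\emph{Free leg.} The control is affine, and
\begin{gather}
v'=\frac{3\ell}h-2v+\frac{ha}2,\qquad a'=\frac6h\Big(v-\frac\ell h\Big)-2a, \label{free}\\
E=\frac{(v-v')^2+3(2\ell/h-v-v')^2}{h}. \notag
\end{gather}

\emph{Cruise leg.} Let $(\sigma,V)$ be $(1,v_{\max})$ or $(-1,v_{\min})$. The speed reaches $V$ tangentially, stays there, and leaves tangentially. Both ramps have jerk $\dot u=-\sigma j$ with $j>0$, and one may be empty. With the gaps $g'=\sigma(V-v')$, $g=\sigma(V-v)$ and with $d=\sigma(Vh-\ell)>0$,
\begin{gather}
a'^2=2jg',\quad a^2=2jg,\quad \sigma(a'^3-a^3)=6dj^2, \label{cruise}\\
E=\frac4{9d}\big(g'^{3/2}+g^{3/2}\big)^2. \notag
\end{gather}
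\end{lemma}

\begin{proof}
For $\lambda\in\mathbb R$, let $v_\lambda$ be the parabola with second derivative $-\lambda$ and the given end values if it obeys the speed limits. Otherwise let it be the cruise profile with $\sigma j=\lambda$. The integral of $v_\lambda$ is continuous in $\lambda$ and tends to $hv_{\max}$ and $hv_{\min}$ as $\lambda\to\pm\infty$. Hence it equals $\ell$ for some $\lambda$. Any competitor $v_\lambda+\psi$ has $\int\psi=0$, so
\begin{equation*}
\int\dot v_\lambda\dot\psi=\lambda\int_{\rm ramps}\psi=-\lambda\int_{\rm cruise}\psi\geq0 .
\end{equation*}
Its energy is therefore larger by at least $\int\dot\psi^2$. The formulas follow by integration.
\end{proof}

In both cases, differentiation gives
\begin{equation}
\partial E/\partial v'=-2a',\qquad \partial E/\partial v=2a. \label{grad}
\end{equation}
The Hessian of $E$ in the end speeds is positive definite, provided that on a cruise leg an end speed equal to $V$ is held fixed.

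The \emph{knots} of a trajectory are $t_0$, $t_N$, and every $t_i$ that is a switching instant of light $i$. They divide the trajectory into at most $N$ legs. All knots except possibly $t_N$ lie in $K$.

\begin{lemma}\label{L2}
Let $u$ be an unsaturated optimal control. Every leg is a free leg or a cruise leg, $u(t_N)=0$, and $u$ is continuous at each intermediate knot where the speed is not at a limit.

Suppose also that $t_N$ is not a switching instant of light $N$ and that the last leg is not driven entirely at a speed limit. Then the entry state $(v,a)$ of the last leg lies on one of the smooth curves
\begin{align}
&h^2(3\rho-a^2)=6\ell a,\quad v=\ell/h-ah/3,\quad h\neq0, \label{G1}\\
&v=v_{\max}(1-a^2/\rho). \label{G2}
\end{align}
Near this point the curve is the graph of an analytic function $a=A(v)$ with $A'<0$.
\end{lemma}

\begin{proof}
Small Lipschitz changes of the speed respect the acceleration limits and keep crossings that are not knots inside their green intervals. If a leg differed from the minimizer of Lemma~\ref{L1}, a small step toward that minimizer would lower the cost. A leg driven entirely at a speed limit is a free leg.

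At an intermediate knot $t$ where the speed is not at a limit, perturb the speed by $\pm\epsilon\psi$. Here $\psi$ is supported near $t$, has $\psi(t)=1$, and has zero integral on each side of $t$. This gives $u(t^-)=u(t^+)$.

The last leg has a free exit speed. Unless it is driven entirely at a limit, it is therefore the first half of the symmetric minimizer with duration $2h$, length $2\ell$ and equal end speeds. In either case $u(t_N)=0$. Its energy is $3\eta^2/h$ with $\eta=\ell/h-v=ah/3$ if it is free, and $4g^3/(9d)$ with $g=\sigma(V-v)$ if it cruises. Both expressions have derivative $-2\lambda v(t_N)$ in $h$, where $-\lambda$ is the jerk on the ramp. So the energy is differentiable in $h$, and optimality of $t_N$ gives
\begin{equation*}
\rho=2\lambda v(t_N).
\end{equation*}
Thus $\lambda>0$. For a free leg, $\lambda=a/h$ and $v(t_N)=\ell/h+ah/6$, which gives (\ref{G1}). For a cruise leg, $V=v_{\max}$ and $a^2=2\lambda g$, which gives (\ref{G2}). In both cases $a>0$.

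The last claim is clear for (\ref{G2}). For (\ref{G1}), note that $\eta^2/h$ is convex in $(\eta,h)$ and increasing in $\eta>0$, and that $\partial^2\eta/\partial h^2>0$. It follows that $\rho h+3\eta^2/h$ has a positive definite Hessian in $(v,h)$. Its local minimum over $h$ is thus an analytic function of $v$ with positive second derivative. Its first derivative is $-2a$.
\end{proof}

\subsection{Consecutive Cruise Legs}

Let $X$ be a smooth irreducible projective complex curve with nonconstant rational functions $v$ and $a$. It represents the complex states at a knot that are compatible with the equations of all later legs. The degree of a function is its number of poles, or of zeros, counted with multiplicity. We use two properties:
\begin{itemize}
\item[(A)] At every pole of $a$, $\ord a\geq2\ord v$.
\item[(B)] At no zero of $a$ does $v$ lie in $\mathbb Q(\omega,v_{\min},v_{\max})$.
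\end{itemize}

Place a cruise leg before the knot, and set $1-z=g/\Delta$, $z'=g'/\Delta$ and $c=-3\sigma d/(2\Delta^2)$. When $gj\neq0$, eliminating $j$ from (\ref{cruise}) gives
\begin{equation}
\theta^3=\frac{c\,a}{(1-z)^2}-1,\quad z'=\theta^2(1-z),\quad a'=-\theta a. \label{step}
\end{equation}
Adjoining $\theta$ to the function field of $X$ defines a new curve $X'$. If the leg before this one cruises at the opposite limit, its exit gap is $\Delta(1-z')$, and the same step applies to $(X',z',a')$. A run of cruise legs with alternating limits thus produces curves $X=X_0,X_1,X_2,\ldots$

\begin{lemma}\label{L3}
Let $X_0$ satisfy (A) and (B). Let the constants $c$ of the successive steps be algebraically independent over a field of definition of $(X_0,z,a)$. Then the functions $v,a$ on $X_m$ are nonconstant and satisfy (A), and
\begin{equation*}
\deg_{X_m}v=r_m\deg_{X_0}v .
\end{equation*}
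Every solution of the equations (\ref{cruise}) of the $m$ legs that has all $j\neq0$ and ends at a point of $X_0$ comes from a point of $X_m$.
\end{lemma}

\begin{proof}
Call a point $P$ \emph{special} if $a(P)=0$ and $z(P)\in\mathbb Z[\omega]$. By (B), $X_0$ has no special points. We show by induction that every special point has one of the following types.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Type & $z(P)$ & $\ord a$ & $\ord(z-z(P))$\\ \hline
0 & $0$ & 1 & 2\\
1 & nonzero & 1 & 1\\
2 & any & 2 & 1\\ \hline
\end{tabular}
\end{center}

Consider one step. Let $\Bbbk$ be an algebraically closed field of definition of $(X,z,a)$ with $c\notin\Bbbk$. The function $\varphi=a/(1-z)^2$ is nonconstant, since it has a pole on $X_0$ by (B), and a zero at the points of type 0 on the later curves. The zeros and poles of $a$ and $1-z$, and the critical points of $\varphi$, are defined over $\Bbbk$. We examine the points of $X'$ above $P\in X$.

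Case I: $\varphi(P)=1/c$. Such points exist and are not defined over $\Bbbk$. Hence $c\varphi-1$ has a simple zero, while $a$ and $1-z$ are finite and nonzero. This shows that $X'\to X$ has degree three. There is one point above $P$, and it has type 0.

Case II: $z$ has a pole of order $n$. By (A), $\varphi(P)$ is finite and lies in $\Bbbk$, so $\theta$ is finite and nonzero. There are three points above $P$, at which $z',a'$ have the same orders as $z,a$. They contribute $3n$ poles of $z'$.

Case III: $1-z$ has a zero of order $n$ and $a(P)\neq0$. By (A), $a(P)$ is finite. From
\begin{equation}
z'^3=\frac{\big(ca-(1-z)^2\big)^2}{1-z}, \label{cube}
\end{equation}
the points above $P$ contribute $n$ poles of $z'$ in total. At each of them $\ord a'=\ord\theta=2\ord z'$.

Case IV: $a(P)=0$ and $z(P)\neq1,\infty$. There are three points above $P$, at which $\ord a'=\ord a$ and
\begin{equation*}
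z'=\omega^k(1-z)\big(1-\tfrac23c\varphi+O(\varphi^2)\big),\quad k=0,1,2.
\end{equation*}
They are special exactly when $P$ is. If $P$ has type 0 or 1, then $\varphi$ has a simple zero. The linear term of $z'$ cannot vanish because $c\notin\Bbbk$, so the three points have type 1. If $P$ has type 2, they have type 2.

Case V: $a(P)=0$ and $z(P)=1$. If $P$ has type 1, then $\varphi$ has a simple pole. There is one point above $P$, with $\ord\theta=-1$, $\ord z'=1$ and $\ord a'=2$. If $P$ has type 2, then $\theta$ is finite and nonzero, and there are three points above $P$. In both situations the new points have type 2 and $z'=0$.

Above all other points, $z'$ and $a'$ are finite and nonzero. This completes the induction and shows that (A) is preserved.

Let $\nu_m$ be the degree of $z$, and hence of $v$, on $X_m$. Let $e_m$ be the number of special points with $z=1$, and $b_m$ the number of points of type 0. Denote their generating functions by $\nu,e,b$. Special points with $z=1$ are simple zeros of $1-z$, so counting poles in Cases II and III gives $\nu_{m+1}=3\nu_m+(\nu_m-e_m)$, that is,
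\begin{equation}
\nu-\nu_0=4y\nu-ye. \label{poles}
\end{equation}

By Cases IV and V, the descendants of a point of type 0 follow the walks from $0$ with the three labeled moves $z\mapsto\omega^k(1-z)$. There is one descendant per walk, with one exception: at the first return to $0$, the three moves from $z=1$ give a single point.

These walks are counted by $W$. Indeed, for labels $k_0,k_1,\ldots$ put $\pi_t=(-1)^t\omega^{-(k_0+\cdots+k_{t-1})}$. Then $\pi_{t+1}z_{t+1}=\pi_tz_t-\pi_t$, so $z_n=0$ exactly when $\pi_0+\cdots+\pi_{n-1}=0$. Since $\pi_0=1$ and the last label is free, closed walks are as numerous as $n$-tuples of cube roots of unity with alternating sum zero. Reduction modulo $1-\omega$ shows that $n$ must be even. The sum then vanishes exactly when each root occurs equally often in the odd and the even positions, which gives the coefficients of $W$.

The later descendants at $z=0$ of a point of type 0 thus have generating function $RW/3$. For $m\geq1$, the zeros of $z$ on $X_m$ are these descendants, which are simple zeros, and the points of type 0, which are double zeros. Also, each special point with $z=1$ is reached from its last ancestor at $0$ by a walk without returns, and such walks are counted by $R/(3y)$. Therefore
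\begin{equation*}
\nu-\nu_0=b\Big(2+\frac{RW}3\Big),\qquad ye=b\Big(1+\frac{RW}3\Big)\frac R3 .
\end{equation*}
By (\ref{poles}), the sum of these two series is $4y\nu$. Substituting $W=1/(1-R)$ gives $ye=4y\nu Q$. Hence $\nu\cdot(1-4y+4yQ)=\nu_0$, which is the degree formula.

Finally, take a solution with all $j\neq0$. If the exit gap of a leg were zero, its exit acceleration would be zero. For the last leg this contradicts (B). For any other leg it contradicts the equation $a'^2=2j\Delta$ of the next leg. So (\ref{step}) holds on every leg, and each root $\theta$ is attained at a point of the cover.
\end{proof}

\begin{lemma}\label{L4}
For all $m,n\geq0$,
\begin{equation*}
\tfrac{15}4r_m\leq r_{m+1}\leq4r_m,\quad 2r_mr_n\leq r_{m+n+1}\leq4r_mr_n .
\end{equation*}
Consequently, $\gamma^N\leq\delta_N\leq2\gamma^N$ for a constant $\gamma\in[15/4,4)$.
\end{lemma}

\begin{proof}
Since $Q=\frac R6\big(1-\frac{R^2}{9-6R}\big)^{-1}$, the series
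\begin{equation*}
F=4yQ=\sum\nolimits_i f_iy^i=2y^3+4y^5+22y^7+\cdots
\end{equation*}
has non-negative coefficients. The number $R(1/3)$ is a return probability, so $R(1/3)\leq1$ and $F(1/3)\leq1/3$. At $y_0=4/15$, bounding the tails by these totals gives
\begin{align*}
R(y_0)&\leq3y_0^2+6y_0^4+30y_0^6+\tfrac{134}{243}(0.8)^8<0.35,\\
F'(y_0)&\leq6y_0^2+20y_0^4+\tfrac{59}{81}\cdot7\,(0.8)^6<2.
\end{align*}
The first bound and (\ref{Q}) give $Q(y_0)<1/16$.

By (\ref{r}), $r_0=1$ and $r_{m+1}=4r_m-\sum_{i\leq m}f_{i+1}r_{m-i}$. If $0<r_{m-i}\leq y_0^ir_m$ for all $i\leq m$, the sum lies between $0$ and $4Q(y_0)r_m\leq r_m/4$. The first claim follows by induction.

Next, $r_m$ is a sum over the compositions of $m$, in which a part $1$ has weight $4$ and a part $i>1$ has weight $-f_i$. Singling out the part that covers position $m+1$ gives
\begin{equation*}
r_{m+n+1}=4r_mr_n-\sum_{i\leq m,\ k\leq n}f_{i+k+1}r_{m-i}r_{n-k}.
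\end{equation*}
The sum lies between $0$ and $F'(y_0)r_mr_n$, which proves the second claim. It says that $\delta_N$ is submultiplicative and $\delta_N/2$ is supermultiplicative. Fekete's lemma yields $\gamma$, and $\gamma^4\leq\delta_4=248<4^4$.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{T1}
Every parameter of an unsaturated optimal control of Problem~\ref{P1} is algebraic over $K$, of degree at most $\delta_N$.
\end{theorem}

\begin{proof}
Cut the trajectory at the knots where the speed equals a limit, and consider one of the resulting chains of $n\leq N$ legs. Its entry speed lies in $K$. At its interior knots the control is continuous and the gaps are positive, so adjacent cruise legs use opposite limits. A last leg driven entirely at a limit forms a chain by itself and has parameters in $K$. By Lemma~\ref{L2}, every other chain ends in one of two ways:
\begin{itemize}
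\item[(i)] Its final time lies in $K$. Its final state lies on the line $v=V$ if the final speed is a limit $V$, and on the line $a=0$ otherwise.
\item[(ii)] The entry state of its last leg lies on (\ref{G1}) or (\ref{G2}).
\end{itemize}
Take as unknowns a point of this terminal line or curve, the entry states of the legs that precede that point, and their jerks $j\neq0$ if they cruise. Impose (\ref{free}) or (\ref{cruise}) on these legs, and prescribe the entry speed of the chain. This is a square system over $K$. The parameters of the chain are rational functions over $K$ of its solution.

\emph{The optimal solution is isolated among complex solutions.} Near it, the equations of each leg determine $a'$, $a$ and $j$ as analytic functions of the end speeds that are not prescribed, and (\ref{grad}) holds. A zero gap causes no difficulty, since it occurs only at a prescribed speed and forces the acceleration there to vanish. The system therefore says that $\sum E$ has zero gradient in the speeds that are not prescribed, where in case (ii) the term of the last leg is a primitive of $-2A$. The Hessian is positive definite, so the solution is isolated.

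Automorphisms of $\mathbb C$ over $K$ permute the isolated solutions. It thus suffices to show that there are at most $\delta_n$ of them.

\emph{Perturbation.} Near an isolated zero of a square holomorphic system, every sufficiently close system also has a zero \cite[Ch.~5]{gh}. So it suffices to bound the number of solutions after an arbitrarily small perturbation. In case (i), perturb the coefficients of a linear parametrization of the terminal line. In case (ii), add a constant to $v$ on the terminal curve. On each cruise leg perturb $d$. On each free leg perturb $h$ and add a constant to the formula for $v'$. Choose all the new values algebraically independent over $K$.

\emph{Counting.} The perturbed line satisfies (A) and (B), with $\deg v=1$. On (\ref{G2}) we have (A) and $\deg v=2$. The completion of (\ref{G1}) is a double cover of the $a$-line branched at
\begin{equation}
a=0,\quad a=\pm\sqrt{3\rho},\quad a=\infty. \label{branch}
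\end{equation}
The function $v=h(\rho-a^2)/(2a)$ has a simple pole at each of these four points and no other poles. So (A) holds and $\deg v=4$. On both curves, the added constant ensures (B).

Now move backward along the chain. A free leg keeps the curve and replaces its functions according to (\ref{free}). Since $h$ is transcendental over the data used so far, no poles cancel. At each point, the pole order of both $v'$ and $a'$ is the larger of the pole orders of $v$ and $a$. Hence (A) is preserved and $\deg v'\leq2\deg v$. The added constant ensures (B).

Lemma~\ref{L3} thus applies to each maximal run of cruise legs. If there are $k$ free legs separating runs of lengths $m_0,\ldots,m_k\geq0$, the degree of $v$ is multiplied by at most
\begin{equation*}
2^kr_{m_0}\cdots r_{m_k}\leq r_{m_0+\cdots+m_k+k},
\end{equation*}
where we used Lemma~\ref{L4}. Every solution comes from a point of the final curve at which $v$ takes the prescribed value. The number of solutions is therefore at most $r_n\leq4r_{n-1}$ in case (i), and at most $4r_{n-1}$ in case (ii). Finally, $4r_{n-1}=\delta_n\leq\delta_N$.
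\end{proof}

\begin{remark}\label{R1}
The theorem also holds when the arrival time, or both the arrival time and the arrival speed, are prescribed as part of the data. These variants fall under case (i).
\end{remark}

\section{Corridors That Attain the Bound}

\subsection{Construction}

All quantities are in meters and seconds. Every light has $T_i=60$ and $D_i=1/3$, and
\begin{equation*}
10\leq v\leq20,\qquad -2.9\leq u\leq2.5,\qquad \rho=24 .
\end{equation*}
Call segment $i<N$ \emph{slow}, with $\sigma_i=-1$, if $N-i$ is odd. Call it \emph{fast}, with $\sigma_i=1$, otherwise. Let $t_0=20$ if $N$ is even and $t_0=0$ if $N$ is odd. The remaining data are $\xi=(v_0,l_1,\ldots,l_N)$, with nominal values
\begin{equation*}
v_0=15,\quad l_i=400-\tfrac{50}3\sigma_i\ \ (i<N),\quad l_N=51 .
\end{equation*}
Put $\tau_0=t_0$, and let $\tau_i-\tau_{i-1}$ be $40$ on slow segments and $20$ on fast ones. Then $[\tau_{i-1},\tau_i]$ is a red phase for a slow segment and a green phase for a fast one.

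\begin{lemma}\label{L5}
There is an open ball $U$ around the nominal data on which Problem~\ref{P1} has a unique optimal control $u^*$. This control is continuous and unsaturated, and its parameters are analytic in $\xi$. Segment $i<N$ is a cruise leg on $[\tau_{i-1},\tau_i]$ with sign $\sigma_i$ and positive gaps. Segment $N$ is a free leg satisfying (\ref{G1}).
\end{lemma}

\begin{proof}
For the nominal data, take speed $15$ and $|u^*|=2$ at every $\tau_i$, with ramps of duration $5$ and $j_i=0.4$. These values satisfy (\ref{cruise}) with $d=50/3$. On the last segment take $a=2$ and $h=3$. They satisfy (\ref{G1}), and the final speed is $18$. The Hessian in the proof of Theorem~\ref{T1} is positive definite here. By the implicit function theorem, a feasible solution of the same shape exists and is analytic on a ball $U$.

To prove global optimality, consider any feasible trajectory, and write $\tilde x,\tilde v,\tilde u$ for its differences from the candidate. A slow segment takes more than $20$ and less than $100$ seconds, so it ends in the green phase after the one in which it starts. Any other segment takes less than $40$ seconds, so it starts and ends in the same green phase. The green phases are thus forced. It follows that $t_N>\tau:=\tau_{N-1}$ and
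\begin{equation}
\sigma_i\tilde x(\tau_i)\geq0,\qquad i=1,\ldots,N-1. \label{sign}
\end{equation}
On leg $i$ we have $-\dot u^*=\sigma_ij_i$ on the ramps, while $\dot u^*=0$ and $\sigma_i\tilde v\leq0$ during the cruise. By (\ref{sign}), the alternation of the signs and $\tilde x(\tau_0)=0$,
\begin{equation*}
-\int_{\tau_{i-1}}^{\tau_i}\dot u^*\tilde v\,dt\geq\sigma_ij_i\big(\tilde x(\tau_i)-\tilde x(\tau_{i-1})\big)\geq0 .
\end{equation*}
Integration by parts now gives
\begin{equation}
\int_{t_0}^\tau(u^2-u^{*2})\,dt\geq\int_{t_0}^\tau\tilde u^2dt+2u^*(\tau)\tilde v(\tau). \label{head}
\end{equation}

At time $\tau$ the remaining distance is at least $l_N$. By the Cauchy--Schwarz inequality, the remaining cost is at least $\Psi(v(\tau),t_N-\tau)$, where
\begin{equation*}
\Psi(v,h)=\rho h+\frac3h\max\{l_N/h-v,\,0\}^2 .
\end{equation*}
This function is convex for $h>0$. At the candidate it equals the remaining cost, has gradient $(-2u^*(\tau),0)$, and has a positive definite Hessian. Adding its tangent inequality to (\ref{head}) proves optimality. Equality forces $\tilde u=0$ up to time $\tau$, then the same $t_N$, and then the same last leg.
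\end{proof}

\subsection{The Galois Group}

We use two classical results. The first is the uniform position theorem \cite{harris}, \cite[Ch.~III]{acgh}: if $\Phi(s,w)$ is an irreducible complex polynomial of degree $n$, then $\Phi(s,\kappa s-\beta)$, as a polynomial in $s$, has Galois group $S_n$ over the rational function field $\mathbb C(\kappa,\beta)$.

The second is Hilbert's irreducibility theorem \cite[Ch.~3]{serre}: an irreducible polynomial over $\mathbb Q(\xi)$ keeps its degree, irreducibility and Galois group at almost all rational values of $\xi$. On the ball $U$, \emph{almost all} means that the proportion of exceptions among the points with common denominator at most $B$ tends to zero as $B\to\infty$.

\begin{theorem}\label{T2}
Let $N\geq2$. For every $\xi\in U$ with algebraically independent coordinates, and for almost all rational $\xi\in U$, the optimal initial acceleration $u^*(t_0)$ has degree $\delta_N$ and Galois group $S_{\delta_N}$.
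\end{theorem}

\begin{proof}
The idea is that, in suitable coordinates, the first segment cuts the curve determined by the other segments with a general line.

Suppose first that the coordinates of $\xi$ are algebraically independent, and let $\Bbbk$ be the algebraic closure of $\mathbb Q(l_2,\ldots,l_N)$. Let $X_0$ be the completion of (\ref{G1}). It satisfies (A). It satisfies (B) because the only zero of $a$ is a pole of $v$. Apply Lemma~\ref{L3} to segments $N-1,\ldots,1$. The curve $X=X_{N-2}$ belongs to the first intersection and is defined over $\Bbbk$. On $X'=X_{N-1}$, the function $z'$ has degree $4r_{N-1}=\delta_N$.

\emph{Step 1: no $X_m$ has an automorphism acting as}
\begin{equation}
(a,\,1-z)\mapsto(\omega a,\ \omega^2(1-z)). \label{sym}
\end{equation}
On $X_0$, the values (\ref{branch}) of $a$ at the poles of $z$ are not invariant under multiplication by $\omega$. For $m\geq1$, such an automorphism would send a point of type 0 to a special point $P$ with $z(P)\neq0$ and $\ord(z-z(P))=2$. No such point exists.

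\emph{Step 2: the function field of $X_m$ is $\mathbb C(z,a)$.} For $X_0$ this follows from $h=2av/(\rho-a^2)$. If it holds for one curve, then by (\ref{step}) the next function field is $\mathbb C(z',a',\theta)$, and
\begin{equation*}
\theta^3=-\big(1+ca'/z'^2\big)^{-1}.
\end{equation*}
If $\theta\notin\mathbb C(z',a')$, there is an automorphism that fixes $z',a'$ and sends $\theta$ to $\omega^2\theta$. It acts on $\mathbb C(z,a)$ as (\ref{sym}), which contradicts Step 1.

\emph{Step 3: a plane curve of degree $\delta_N$.} The simple poles of $z$ on $X_0$ lift to simple poles on $X$ by Case II. Hence $q^2=\Delta(1-z)$ defines an irreducible double cover $Y$ of $X$. Put $s=-\sigma_1a/q$. By Step 2, the function field of $Y$ is $\mathbb C(s,q)$. It equals $\mathbb C(s,q^3)$, since otherwise the automorphism $q\mapsto\omega q$ fixing $s$ would induce (\ref{sym}). Thus $(s,q^3)$ maps $Y$ birationally onto an irreducible plane curve $\Phi=0$ defined over $\Bbbk$.

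Let $\kappa=3d/2$, where $d=\sigma_1(400-l_1)$ belongs to the first segment. By (\ref{cube}),
\begin{equation*}
(\kappa s-q^3)^2=(\Delta z')^3 .
\end{equation*}
The right side has degree $3\delta_N$ on $X'$, hence degree $\delta_N$ on $X$ and $2\delta_N$ on $Y$. So $\kappa s-q^3$ has degree $\delta_N$ on $Y$. Since $\kappa$ is transcendental over $\Bbbk$, this is the degree of $\Phi$.

\emph{Step 4: the Galois group.} By Lemma~\ref{L3}, the optimal trajectory determines a point of $X$. On its first leg put $p=\sqrt{g'}$, $q=\sqrt g$ and $s=\sqrt{2j}$, which selects a point of $Y$. Equations (\ref{cruise}) become
\begin{equation}
q^3=\kappa s-p^3,\qquad u^*(t_0)=\sigma_1ps. \label{line}
\end{equation}
Hence $s$ is a root of $\Phi(s,\kappa s-p^3)$. The numbers $\kappa$ and $p^3$ are algebraically independent over $\Bbbk$. By the uniform position theorem, this polynomial has Galois group $S_{\delta_N}$ over $\Bbbk(\kappa,p^3)$. The extension to $\Bbbk(\kappa,p)$ is cyclic of degree three, and $S_{\delta_N}$ has no normal subgroup of index three, so the group does not change.

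Thus $u^*(t_0)$ has degree $\delta_N$ and group $S_{\delta_N}$ over $\Bbbk(\kappa,p)$, a field that contains $K=\mathbb Q(\xi)$. By Theorem~\ref{T1}, its degree over $K$ is at most $\delta_N$. The two minimal polynomials therefore coincide, and the group over $K$ is $S_{\delta_N}$ as well.

\emph{Step 5: rational data.} The points with algebraically independent coordinates have full measure in $U$. Each gives an irreducible polynomial relation over $\mathbb Q$ between $\xi$ and $u^*(t_0)$. There are countably many such polynomials, so one relation holds on a set of positive measure. By analyticity it holds on all of $U$. Hilbert's theorem applied to this polynomial completes the proof.
\end{proof}

\section{Extension to Decomposition Methods}

Since $\delta_2=16$, Theorem~\ref{T2} rules out a formula in radicals for every $N\geq2$. One might still hope to solve shorter corridors exactly, with suitably chosen boundary data, and then combine the results. To cover such methods, consider computations that start from the rational numbers and use finitely many of the following operations on numbers already computed:
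\begin{itemize}
\item arithmetic operations and radicals of any index;
\item finding the roots of a polynomial of degree less than $\delta_N$;
\item obtaining all parameters of an unsaturated optimal control for any instance of Problem~\ref{P1} with fewer than $N$ intersections, or for its variants in Remark~\ref{R1}.
\end{itemize}
The instances in the last operation may be chosen adaptively and need not be parts of the given corridor.

\begin{theorem}\label{T3}
Let $N\geq2$. For almost all rational $\xi\in U$, no such computation produces $u^*(t_0)$.
\end{theorem}

\begin{proof}
Write $n=\delta_N$, and take a rational $\xi$ for which the conclusion of Theorem~\ref{T2} holds. By Theorem~\ref{T1} and Lemma~\ref{L4}, each number returned by the last operation has degree at most $\delta_{N-1}<n$ over the numbers already computed. The computation therefore takes place in a tower $\mathbb Q=K_0\subset\cdots\subset K_m$ of Galois extensions. Each step has a group that is solvable or has order at most $(n-1)!$.

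Let $G_i$ be the Galois group over $K_i$ of the minimal polynomial of $u^*(t_0)$ over $\mathbb Q$, so that $G_0=S_n$. Then $G_{i+1}$ is normal in $G_i$, and $G_i/G_{i+1}$ is a quotient of $\mathrm{Gal}(K_{i+1}/K_i)$. If $G_i$ contains the alternating group $A_n$, then $G_{i+1}$ either contains $A_n$ or is trivial. It cannot be trivial, because $A_n$ is not solvable and has order greater than $(n-1)!$. Hence $G_m$ contains $A_n$, and the polynomial has no root in $K_m$.
\end{proof}

\begin{remark}
The instances of Theorem~\ref{T2} satisfy every constraint of Problem~\ref{P1}, so the lower bound holds for the problem exactly as posed in \cite{source}. The restriction to unsaturated controls enters only in Theorem~\ref{T1} and in the subproblems allowed in Theorem~\ref{T3}. We have not determined the largest degree when acceleration limits are active. It may exceed $\delta_N$.
\end{remark}

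\section{Examples}

The first two degrees can be checked by hand. For one intersection, eliminating $h$ from (\ref{G1}) gives
\begin{equation}
3\ell(\rho-a^2)^2=2a(3\rho-a^2)v^2 . \label{quartic}
\end{equation}
With $\ell=l_1$ and $v=v_0$, this is a quartic in the initial acceleration. It is irreducible for algebraically independent data, because it is linear in $\ell$ with coprime coefficients. So $\delta_1=4$ is attained, and the solution is expressible in radicals, in agreement with \cite{single}.

For two intersections, the first segment is slow. With $p=\sqrt{v_0-10}$ and $\kappa=\frac32(l_1-400)$, equation (\ref{line}) gives the state at the first light as
\begin{equation*}
v=10+q^2,\qquad a=q(p^3+q^3)/\kappa .
\end{equation*}
Substituting into (\ref{quartic}) with $\ell=l_2$ gives a polynomial in $q$ of degree $16$, with leading coefficient $3l_2/\kappa^4+2/\kappa^3$. At the nominal data it has the root $q=\sqrt5$, and $u^*(t_0)=-2$. The center of $U$ is thus one of the exceptional points allowed by Theorem~\ref{T2}.

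Table~\ref{tab} lists further values computed from (\ref{r}). The degree first falls below $4^N$ at $N=4$, when Case V of Lemma~\ref{L3} first occurs. A numerical evaluation of the smallest positive pole of (\ref{r}) gives $\gamma\approx3.83$. This estimate is not used in the proofs.

\begin{table}[htbp]
\caption{Largest Degree for Unsaturated Optimal Controls}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$N$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$\delta_N$ & 4 & 16 & 64 & 248 & 960 & 3696 & 14224\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

We have determined the largest algebraic degree of the ECO-AND problem with $N$ intersections when the acceleration limits are inactive. The degree grows exponentially. For $N\geq2$ it is attained with full symmetric Galois group on corridors with identical lights and ordinary vehicle limits. Formulas in radicals therefore stop at one intersection, and exact unsaturated solutions for fewer than $N$ intersections do not yield an exact solution for $N$. The parametric problem of \cite{source} can still be solved numerically, but in general that step cannot be replaced by a formula in radicals. The exact degree with active acceleration limits remains open.

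\end{document}
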